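# Transfer of Samples in Policy Search without Source Models: A Sharp Threshold for Affine Gaussian Task Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance sampling transfers trajectories between reinforcement learning tasks, but its weights require the transition models. We determine how much can be transferred when these models are unknown and too complex to learn. We consider bounded returns and tasks with Gaussian transition noise. The mean dynamics are affine in a $k$-dimensional task parameter, with bounded sensitivity, and are otherwise arbitrary.

When a policy has been run in tasks with known parameters, a signed combination of its average returns is minimax optimal within a factor of two. For fixed $k$, sources placed in a convex body, and a target outside it, the minimax error has a sharp threshold as the horizon grows. Let $\Lambda$ be the worst-case Kullback–Leibler divergence between the target and the closest available source. With exact weights, about $e^{\Lambda}$ trajectories suffice. Without models, the error is exponentially small above about $e^{\gamma\Lambda}$ well-placed trajectories, and tends to the error of guessing below that number. We prove that $\gamma\ge\pi^2/2$, show that this constant is best possible, and compute $\gamma$ for balls in closed form. The same threshold, counted per policy, governs search over finite policy classes that are not doubly exponential in the horizon, even when the task parameters are unknown.

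## 1. Introduction

Policy search needs many trajectories, and an agent often has access to tasks related to the one it must solve. Tirinzoni et al. (2019) reuse trajectories from such *source* tasks in a *target* task through multiple importance sampling (MIS). When the dynamics differ, the transition densities do not cancel in the weights. Their main analysis therefore takes the source models as known. Their Appendix B substitutes estimates, at the price of error terms that vanish only if every source model is learned.

This leaves a basic question open. One main reason to transfer samples is that the dynamics may be too complex to model. Can samples still be transferred in that case, and how many are needed?

We answer the question for affine families of tasks with Gaussian noise and bounded returns. No smoothness in the state or the action is assumed, and the state dimension is arbitrary.

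1. For any finite set of tasks with known parameters, we determine the minimax error of policy evaluation within a factor of two (Theorem 3.1). An estimator that attains it gives one signed weight to each task and uses only the returns.
2. For sources in a convex body of fixed dimension, the error is given, up to polynomial factors in the geometry and in the logarithm of the sample size, by an obstacle problem in complex space (Theorem 4.1). We solve this problem for balls. For a fixed ball and a fixed target, the best rate is $n^{-1/2+o(1)}$, even if the target lies outside the ball (Theorem 4.2).
3. Our main result is an all-or-nothing threshold for long horizons (Theorem 4.3). Importance sampling with exact weights has its threshold at $e^{\Lambda}$ trajectories (Chatterjee & Diaconis, 2018). Without models, the threshold over all estimators is $e^{\gamma\Lambda}$. Here $\gamma\ge\pi^2/2\approx4.93$, with equality in the limit of a wide ball of sources.
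4. In a finite class of $M$ policies with $\log\log M=o(T)$, where $T$ is the horizon, crossing this threshold for each policy reduces the worst-case number of target trajectories from order $M$ to a polynomial in $T$ (Theorem 5.1). The algorithm knows neither the models nor the task parameters.

The lower bounds are worst-case over measurable, time-dependent dynamics on an unbounded state space. They do not apply to classes of dynamics small enough to be learned. All proofs are in Appendix A.

## 2. Preliminaries

**Task families.** Fix a horizon $T\ge2$. A *task family* consists of a state space $\mathbb R^p$, an action space, an initial distribution, a noise level $\sigma>0$, and measurable maps $f_t(s,a)\in\mathbb R^p$ and $\Phi_t(s,a)\in\mathbb R^{p\times k}$. The task with parameter $x\in\mathbb R^k$ evolves as

$$s_{t+1}=f_t(s_t,a_t)+\Phi_t(s_t,a_t)\,x+\sigma\epsilon_t,\qquad t=0,\dots,T-1,\tag{1}$$

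with independent $\epsilon_t\sim\mathcal N(0,I)$. We assume that the parameter is scaled so that, along every sequence of states and actions,

$$\sum_{t=0}^{T-1}\Phi_t(s_t,a_t)^{\top}\Phi_t(s_t,a_t)\preceq\sigma^2I.\tag{2}$$

For example, if a physical parameter $\beta$ moves each transition mean by at most $L|\beta|$, then (2) holds for $x=L\sqrt T\beta/\sigma$. Any finite set of tasks with the same Gaussian noise, whose mean dynamics differ by bounded amounts, lies in such a family.

Under (2), the KL divergence between the trajectory laws of a policy in tasks $x$ and $x'$ is at most $|x-x'|^2/2$. The families in our lower bounds attain equality.

**The transfer problem.** Fix a policy $\pi$ and a function $\mathcal R(\tau)\in[-1,1]$ of the trajectory, such as the normalized return. Let $J(x)$ be its expectation under $\pi$ in task $x$. We observe $n_j\ge1$ independent trajectories of $\pi$ in each source $x_j$, $j=1,\dots,m$, and $n_0\ge0$ *defensive* trajectories in the target $x_0$. The minimax error is

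$$\mathrm{Err}=\inf_{\widehat J}\ \sup\ \big(\mathbb E[(\widehat J-J(x_0))^2]\big)^{1/2}.$$

The supremum is over task families, policies and functions $\mathcal R$. The estimator sees whole trajectories and may know everything except $f$. The guess $\widehat J=0$ shows that $\mathrm{Err}\le1$.

**Exact weights.** For comparison, take $n$ trajectories from one source $x_1$ and let $\Lambda=|x_0-x_1|^2/2$. Under the target, the log-weight is a centered martingale of variance at most $2\Lambda$ plus a drift of at most $\Lambda$. Split the weights at $e^{(1+t)\Lambda}$, as in Chatterjee & Diaconis (2018). The mean absolute error of importance sampling is then at most $(e^{(1+t)\Lambda}/n)^{1/2}+4/(t^2\Lambda)$ for every $t>0$. Thus $e^{(1+o(1))\Lambda}$ trajectories suffice as $\Lambda\to\infty$.

**Notation.** We write $\varphi$ for the standard normal density on $\mathbb R^k$ and $\varphi_x=\varphi(\cdot-x)$. Let

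$$J_h(x)=\int h\,\varphi_x,\qquad \mathcal G=\{J_h: h\text{ measurable},\ |h|\le1\}.$$

Every $J\in\mathcal G$ extends to an entire function on $\mathbb C^k$ with

$$|J(z)|\le e^{|\mathrm{Im}\,z|^2/2}.\tag{3}$$

The complete elliptic integrals of modulus $\kappa$ are $K,E$, and those of modulus $\sqrt{1-\kappa^2}$ are $K',E'$.

## 3. Transferring without Importance Weights

The dependence of $J$ on the task is constrained, however irregular the dynamics are.

**Proposition 3.1.** *For every task family, policy and $\mathcal R$ as above, $J\in\mathcal G$.*

Let $\widehat J_j$ be the average of $\mathcal R$ in task $j$, and consider

$$\widehat J^\lambda=\sum_{j:\,n_j>0}\lambda_j\widehat J_j,\tag{4}$$

where the weights may be negative. Proposition 3.1 bounds its bias without reference to any model. Adding a bound on its standard deviation gives the convex program

$$\omega=\min_\lambda\Big\{\Big\|\varphi_{x_0}-\sum_j\lambda_j\varphi_{x_j}\Big\|_{L^1}+\Big(\sum_j\frac{\lambda_j^2}{n_j}\Big)^{1/2}\Big\}.\tag{5}$$

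No other use of the trajectories is much better.

**Theorem 3.1.** *With the weights solving (5), the estimator (4) has root mean square error at most $\omega$ on every task family, and*

$$\omega/2\le\mathrm{Err}\le\omega.$$

*Moreover, with $S(J)=\sum_{j=0}^m n_jJ(x_j)^2$,*

$$\omega=\max\{J(x_0):J\in\mathcal G,\ S(J)\le1\},\tag{6}$$

$$\mathrm{Err}^2\ge J(x_0)^2\,(1-S(J))\quad\text{for every }J\in\mathcal G.\tag{7}$$

**Remark 3.1 (Gradients).** Suppose the $d$ coordinates of a single-trajectory policy gradient estimate are bounded by $B$. Applying (4) to each coordinate gives mean square error at most $dB^2\omega^2$. Unlike Theorem B.1 of Tirinzoni et al. (2019), this bound has no model-error terms, although it requires the task parameters.

**Remark 3.2 (Defensive samples).** Let $\omega_{\rm src}$ be the value of (5) for $n_0=0$. Rescaling the maximizer in (6) shows that $\omega$ is within a factor $\sqrt2$ of $\min\{\omega_{\rm src},n_0^{-1/2}\}$. We therefore take $n_0=0$ in Section 4.

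**Remark 3.3 (Many sources are necessary).** Gaussian densities with distinct centers are linearly independent. Hence $\omega_{\rm src}$ stays bounded away from zero for any fixed set of sources different from the target, however many trajectories they supply.

## 4. Computing the Number of Source Samples

### 4.1. General Source Regions

Suppose the sources lie in a compact convex set $\mathcal X\subset\mathbb R^k$ that has diameter $\Delta$ and contains a ball of radius $\varrho>0$. For $A\ge0$, call $v$ *admissible* if it is plurisubharmonic on $\mathbb C^k$ and

$$v(z)\le|\mathrm{Im}\,z|^2/2\ \text{ on }\mathbb C^k,\qquad v\le-A\ \text{ on }\mathcal X.$$

For real $x$, define

$$V_{\mathcal X,A}(x)=\sup\{v(x):v\text{ admissible}\}\in[-A,0].\tag{8}$$

By (3), $\log|J|$ is admissible whenever $J\in\mathcal G$ and $|J|\le e^{-A}$ on $\mathcal X$. The next result shows that little is lost by allowing all admissible functions.

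**Theorem 4.1.** *Let $n>1$, $A=\frac12\log n$ and $H=2+A+\Delta^2+1/\varrho$. Let $n_0=0$ and $x_1,\dots,x_m\in\mathcal X$.*

*(a) If $\sum_jn_j\le n$, then $\mathrm{Err}\ge H^{-C}e^{V_{\mathcal X,A}(x_0)}$, where $C$ depends only on $k$.*

*(b) If every point of $\mathcal X$ is within $\varrho/(24H^2)$ of a source, and every source has $n_j\ge n/m$, then $\mathrm{Err}\le\omega\le2\sqrt m\,e^{V_{\mathcal X,A}(x_0)}$.*

### 4.2. Fixed Tasks

**Theorem 4.2.** *Let $\mathcal X$ be the ball of radius $a$ centered at the origin, and fix $k$, $a$ and $x_0$. Let $\mathrm{Err}^*(n)$ be the infimum of $\mathrm{Err}$ over all choices of sources in $\mathcal X$ with at most $n$ trajectories in total and $n_0=0$. As $n\to\infty$, we have $\mathrm{Err}^*(n)=n^{-1/2}(\log n)^{O(1)}$ if $|x_0|\le a$, and otherwise*

$$\mathrm{Err}^*(n)=n^{-1/2}\exp\Big(\big(\operatorname{arccosh}(|x_0|/a)+o(1)\big)\frac{\log n}{\log\log n}\Big).$$

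*These rates are attained with $O(\log^{2k}n)$ source tasks.*

### 4.3. Long Horizons

The distance between two fixed physical systems grows like $\sqrt T$ in the scale (2). Fix a compact convex set $\mathcal B\subset\mathbb R^k$ with nonempty interior and a point $\beta_0$ at distance $D>0$ from it. Set

$$\mathcal X_T=\sqrt T\,\mathcal B,\qquad x_0=\sqrt T\beta_0,\qquad\Lambda=TD^2/2.\tag{9}$$

**Theorem 4.3.** *In the setting (9) with $n_0=0$, there is a finite $\gamma=\gamma(\mathcal B,\beta_0)$ with the following properties. In (i) and (ii), $g>0$ is fixed and $T\to\infty$.*

*(i) If $g>\gamma$, there are $O(T^{2k})$ sources in $\mathcal X_T$ such that at most $e^{g\Lambda}$ trajectories, split equally, give $\mathrm{Err}\le\omega\le e^{-\Omega(T)}$.*

*(ii) If $g<\gamma$, then $\mathrm{Err}\to1$, uniformly over all choices of sources in $\mathcal X_T$ with at most $e^{g\Lambda}$ trajectories in total.*

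*(iii) Always $\gamma\ge\pi^2/2$.*

*(iv) If $\mathcal B$ is a ball of radius $a$, then*

$$\gamma=\pi\,\frac{\kappa^2KK'-(K-E)E'}{\big(E-(1-\kappa)K\big)^2},\qquad\text{where }\kappa\in(0,1)\text{ solves }\ \frac{K-E}{\kappa K}=\frac a{a+D}.\tag{10}$$

*The solution $\kappa$ is unique, and $\gamma\to\pi^2/2$ as $a/D\to\infty$.*

The limit is approached quickly. Evaluating (10) gives $\gamma\approx5.00$ at $a/D\approx0.62$ and $\gamma\approx4.95$ at $a/D\approx1.03$. For such balls, losing the models raises the required number of trajectories to roughly its fifth power.

## 5. The Case of Unknown Task Parameters

We now seek a policy that is $\varepsilon$-optimal in the target among a finite class $\Pi$ of $M\ge2$ policies, with returns in $[-1,1]$. The weights in (5) do not depend on the policy. Target values are therefore close to a single linear function of source values. Algorithm 1 exploits this without knowing the function.

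**Algorithm 1** (input: $\Pi$, access to the tasks, sample sizes $n$ and $N$)

1. Run each $\pi\in\Pi$ for $\lfloor n/m\rfloor$ episodes in each source. Let $\psi_\pi\in\mathbb R^m$ be its vector of average returns.
2. Choose $\pi_1,\dots,\pi_q$, $q\le m$, whose vectors form a basis of $\mathrm{span}\{\psi_\pi\}$ of maximal volume. Write $\psi_\pi=\sum_ic_{\pi,i}\psi_{\pi_i}$.
3. Run each $\pi_i$ for $N$ episodes in the target, obtaining the average return $\widehat y_i$.
4. Return a policy maximizing $\sum_ic_{\pi,i}\widehat y_i$.

**Theorem 5.1.** *Consider the setting (9), fix $\varepsilon,\delta\in(0,1)$ and $g>0$, and let $n=e^{g\Lambda}$.*

*(i) Suppose $g>\gamma$ and $\log\log M=o(T)$, and take the $m=O(T^{2k})$ sources of Theorem 4.3(i). For large $T$ and every task family, Algorithm 1 with $N=\lceil32m^2\varepsilon^{-2}\log(4m/\delta)\rceil$ returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. It uses at most $Mn$ source trajectories and $mN$ target trajectories.*

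*(ii) Suppose $g<\gamma$. Take any $M$ and any finite set of sources in $\mathcal X_T$. Consider any algorithm that knows all task parameters and adaptively runs policies from $\Pi$, for at most $Mn$ source trajectories and $n_0$ target trajectories. On some task family with a class of $M$ policies, it returns an $\varepsilon$-optimal policy with probability at most $(n_0+1)/M+o(1)$. The $o(1)$ is uniform in $M$, $n_0$, the sources and the algorithm.*

Below the threshold, the worst case forces the learner to try the policies one by one in the target, as if it had no sources.

## 6. Related Works

Lazaric & Restelli (2011) approximate a target by a convex combination of source tasks, and Tirinzoni et al. (2018; 2019) reweight samples using estimated models. Recent work corrects one-step Bellman targets (Chen et al., 2026) or estimates the target kernel with side information (Awad et al., 2026). Montenegro et al. (2026) prove gains from reusing trajectories within one task, where the models cancel. Modi et al. (2018) study tabular tasks that vary smoothly or linearly with an observed parameter. We know of no earlier sharp threshold for transfer with arbitrary unknown dynamics.

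The closest result in form is the $e^{\mathrm{KL}}$ threshold of Chatterjee & Diaconis (2018), which concerns importance sampling with exact weights. MIS (Veach & Guibas, 1995; Owen & Zhou, 2000) also needs density ratios, as does its variant with signed weights (Kondapaneni et al., 2019). The closest analytic results concern stable extrapolation by polynomials (Demanet & Townsend, 2016; Batenkov et al., 2018). Theorem 4.2 is of that type. In Theorem 4.3, the geometry grows together with the sample size and a free boundary determines the answer.

Several of our tools are borrowed.

- The two-task form of Proposition 3.1 is fully adaptive composition for Gaussian differential privacy (Smith & Thakurta, 2022; Koskela et al., 2022).
- The duality between linear estimators and two-point bounds follows Donoho (1994) and Juditsky & Nemirovski (2009).
- Hiding a nuisance in strata that are never sampled twice is in the spirit of Robins & Ritov (1997).
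- The function (8) is a variant of the weighted extremal function (Saff & Totik, 1997). We realize it by the $L^2$ method of Hörmander (1990), in the spirit of Demailly (1992), and compute it by the classical hodograph method for free boundaries.
- Lemma A.5 uses a form of the Gabor inversion formula (Gröchenig, 2001).
- Algorithm 1 uses the barycentric spanners of Awerbuch & Kleinberg (2008). Expressing one unit through others across treatments is the idea of synthetic interventions (Agarwal et al., 2020).

## 7. Conclusion

For affine Gaussian task families, a diverse set of sources can replace the source models. Inside the region that the sources cover, this costs only polynomial factors for fixed $k$. Outside it, the $e^\Lambda$ trajectories of exact importance sampling become $e^{\gamma\Lambda}$, with $\gamma\ge\pi^2/2$. We have not optimized the polynomial factors, whose degrees grow with $k$. Non-Gaussian noise and nonlinear dependence on the task parameter remain open.

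## References

Agarwal, A., Shah, D., and Shen, D. Synthetic interventions. arXiv:2006.07691, 2020.

Awad, A. S., Ahmed, S., Wang, Y., and Atia, G. K. Robust transfer learning with side information. arXiv:2603.07921, 2026.

Awerbuch, B. and Kleinberg, R. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.

Batenkov, D., Demanet, L., and Mhaskar, H. N. Stable soft extrapolation of entire functions. arXiv:1806.09749, 2018.

Chatterjee, S. and Diaconis, P. The sample size required in importance sampling. *Ann. Appl. Probab.*, 2018.

Chen, E., Zhang, E., Chai, J., and Yan, Y. One-step Bellman alignment enables provably efficient transfer in online RL. arXiv:2601.21924, 2026.

Demailly, J.-P. Regularization of closed positive currents and intersection theory. *J. Algebraic Geom.*, 1992.

Demanet, L. and Townsend, A. Stable extrapolation of analytic functions. arXiv:1605.09601, 2016.

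Donoho, D. L. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.

Gröchenig, K. *Foundations of Time-Frequency Analysis*. Birkhäuser, 2001.

Hörmander, L. *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.

Juditsky, A. and Nemirovski, A. Nonparametric estimation by convex programming. *Ann. Statist.*, 2009.

Kondapaneni, I. et al. Optimal multiple importance sampling. *ACM Trans. Graph.*, 2019.

Koskela, A., Tobaben, M., and Honkela, A. Individual privacy accounting with Gaussian differential privacy. arXiv:2209.15596, 2022.

Lazaric, A. and Restelli, M. Transfer from multiple MDPs. *NeurIPS*, 2011.

Modi, A., Jiang, N., Singh, S., and Tewari, A. Markov decision processes with continuous side information. *ALT*, 2018.

Montenegro, A., Mansutti, F., Mussi, M., Papini, M., and Metelli, A. M. Reusing trajectories in policy gradients enables fast convergence. *ICML*, 2026.

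Owen, A. and Zhou, Y. Safe and effective importance sampling. *JASA*, 2000.

Robins, J. M. and Ritov, Y. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.*, 1997.

Saff, E. B. and Totik, V. *Logarithmic Potentials with External Fields*. Springer, 1997.

Smith, A. and Thakurta, A. Fully adaptive composition for Gaussian differential privacy. arXiv:2210.17520, 2022.

Tirinzoni, A., Sessa, A., Pirotta, M., and Restelli, M. Importance weighted transfer of samples in reinforcement learning. *ICML*, 2018.

Tirinzoni, A., Salvini, M., and Restelli, M. Transfer of samples in policy search via multiple importance sampling. *ICML*, 2019.

Veach, E. and Guibas, L. J. Optimally combining sampling techniques for Monte Carlo rendering. *SIGGRAPH*, 1995.

## A. Proofs

### A.1. Proof of Proposition 3.1

**Proposition 3.1.** *For every task family, policy and $\mathcal R$ with $|\mathcal R|\le1$, we have $J\in\mathcal G$.*

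*Proof.* All expectations are under the task $x=0$. Let $G=\sigma^{-1}\sum_t\Phi_t^\top\epsilon_t$ and $\Sigma=\sigma^{-2}\sum_t\Phi_t^\top\Phi_t\preceq I$. The likelihood ratio of task $x$ is

$$w_x(\tau)=\exp\big(\langle x,G\rangle-x^\top\Sigma x/2\big).$$

Put $Y=G+(I-\Sigma)^{1/2}Z$, with $Z\sim\mathcal N(0,I)$ independent of $\tau$. Then $\mathbb E[e^{\langle x,Y\rangle-|x|^2/2}\mid\tau]=w_x(\tau)$. Since $\mathbb Ew_x=1$ for all $x$, the vector $Y$ is standard normal. With $h(Y)=\mathbb E[\mathcal R\mid Y]$,

$$J(x)=\mathbb E[\mathcal Rw_x]=\mathbb E\big[h(Y)e^{\langle x,Y\rangle-|x|^2/2}\big]=J_h(x).\qquad\square$$

### A.2. Proof of Theorem 3.1

We first construct families whose trajectories reveal essentially nothing beyond their returns. The actions are $1,\dots,M$, and $\pi_i$ always plays $i$. Given measurable $h_1,\dots,h_M:\mathbb R^k\to[-1,1]$, the *sign experiment* answers each request $(i,x)$ with an independent $\pm1$ variable of mean $J_{h_i}(x)$.

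**Lemma A.1.** *Fix $T\ge2$, $M$, finitely many task parameters, a budget $N$ and $\eta>0$. For all $h_1,\dots,h_M$ there is a random task family, in which only $f$ is random or depends on the $h_i$, with the following properties.*

*(a) With probability at least $1-\eta$, the value of each $\pi_i$ in each given task $x$ is within $\eta$ of $J_{h_i}(x)$.*

*(b) Averaged over $f$, any $N$ adaptively requested trajectories of the policies $\pi_i$ can be simulated from the sign experiment up to total variation $\eta$. The simulator does not depend on the $h_i$.*

*Proof.* Take states in $\mathbb R^k$, $\sigma=1$ and $T'=T-1$. Let $L,W,B$ be large. The initial state is uniform on the points $o_\ell=\ell Be_1$, $\ell=1,\dots,L$. Let $\ell(s)$ index the point nearest to $s$, which we call the cell of $s$.

Draw independent $U_\ell\sim\mathcal N(0,W^2I)$ and $\nu_\ell\sim\mathrm{Unif}[-1,1]$. For $t<T'$ set

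$$f_t(s,i)=s+U_{\ell(s)}/\sqrt{T'},\qquad\Phi_t=I/\sqrt{T'}.$$

For the last step set $\Phi_{T'}=0$ and

$$f_{T'}(s,i)=Be_1\,\mathrm{sign}\Big(h_i\Big(\frac{s-o_{\ell(s)}}{\sqrt{T'}}-U_{\ell(s)}\Big)-\nu_{\ell(s)}\Big).$$

The return is $\mathrm{sign}\langle s_T,e_1\rangle$. Condition (2) holds with equality.

Let $Z=\sum_{t<T'}\epsilon_t/\sqrt{T'}$. If a trajectory stays in its initial cell $\ell$ up to time $T'$, then

$$s_{T'}=o_\ell+\sqrt{T'}(U_\ell+x+Z),\qquad s_T=Be_1b+\epsilon_{T'},\qquad b=\mathrm{sign}(h_i(x+Z)-\nu_\ell).$$

For fixed $W$, the probability that it leaves its cell, or that its return differs from $b$, tends to zero as $B\to\infty$.

The average of $\mathbb E_Z[b]$ over the cells has mean $J_{h_i}(x)$ and variance at most $1/L$. Chebyshev's and Markov's inequalities give (a).

For (b), couple the process with one in which every trajectory has a fresh pair $(U,\nu)$ and always uses its initial cell. The two agree unless a trajectory leaves its cell or two trajectories start in the same cell. The latter event has probability at most $N^2/L$.

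In the coupled process, a trajectory is a fixed function of $(i,x)$, of the pair $(U+Z,b)$, and of $\ell$, $\epsilon_{T'}$ and the centered noises $\epsilon_t-Z/\sqrt{T'}$. These last variables are independent of $(U,Z,\nu)$. Conditioning on $(Z,\nu)$ shows that $(U+Z,b)$ is within total variation $\mathbb E|Z|/W$ of $(U,b)$. In the latter pair, $b$ is independent of $U$ and has mean $J_{h_i}(x)$.

Summing over the $N$ requests, and taking $W$, $L$ and then $B$ large, proves (b). $\square$

**Theorem 3.1.** *The optimal estimator (4) has root mean square error at most $\omega$. Moreover, $\mathrm{Err}\ge\omega/2$, and (6) and (7) hold.*

*Proof.* By Proposition 3.1, the first term in (5) bounds the bias of (4). The second term bounds its standard deviation.

The objective in (5) equals the maximum of

$$J_h(x_0)+\sum_j\lambda_j\big(b_j-J_h(x_j)\big)$$

over $|h|\le1$ and $\sum_jn_jb_j^2\le1$. The vectors $(J_h(x_j))_j$ form a compact convex set, by weak-* compactness. The minimax theorem therefore lets us minimize over $\lambda$ first. This forces $b_j=J_h(x_j)$ and gives (6).

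For (7), take $J=J_h$ and apply Lemma A.1 with $M=1$ to $h$ and $-h$, each with prior probability $1/2$. We may clip the estimator to $[-1,1]$. Letting $\eta\to0$ shows that $\mathrm{Err}^2$ is at least the Bayes risk of estimating $\pm J(x_0)$ in the sign experiment. If $p_\pm$ are the two laws of the signs, this risk is $J(x_0)^2$ times

$$\sum\frac{2p_+p_-}{p_++p_-}\ \ge\ \Big(\sum\sqrt{p_+p_-}\Big)^2=\prod_j\big(1-J(x_j)^2\big)^{n_j}\ \ge\ 1-S(J).$$

The first inequality is Cauchy–Schwarz. Finally, apply (7) to the maximizer in (6) divided by $\sqrt2$ to get $\mathrm{Err}^2\ge\omega^2/4$. $\square$

### A.3. Proof of Theorem 4.1

We need two lemmas. The first controls admissible functions near $\mathcal X$.

**Lemma A.2.** *If $v$ is admissible, $x\in\mathcal X$, and $\zeta\in\mathbb C^k$ satisfies $|\zeta|<\varrho/2$, then*

$$v(x+\zeta)\le-A+2(A+\Delta^2)\sqrt{|\zeta|/\varrho}.$$

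*Proof.* Assume $\zeta\ne0$. Let $o$ be the center of a ball of radius $\varrho$ in $\mathcal X$, and let $t=\sqrt{2|\zeta|/\varrho}<1$. Define

$$P(w)=x+\tfrac12(w^2+t^2)(o-x)+\mathrm{Re}\,\zeta+(w/t)\,\mathrm{Im}\,\zeta,$$

so that $P(it)=x+\zeta$. For $w\in[-1,1]$, put $\mu=(w^2+t^2)/2\le1$. Then

$$|\mathrm{Re}\,\zeta+(w/t)\,\mathrm{Im}\,\zeta|\le|\zeta|(1+w^2/t^2)=\mu\varrho,$$

so $P(w)\in\mathcal X$ by convexity. For complex $|w|\le1$ we have $|\mathrm{Im}\,P(w)|\le\Delta$.

Thus the subharmonic function $v\circ P$ is at most $-A$ on $[-1,1]$ and at most $\Delta^2/2$ on the upper unit semicircle. In the half-disc, the harmonic measure of that semicircle at $it$ is $\frac4\pi\arctan t\le2\sqrt{|\zeta|/\varrho}$. The maximum principle gives the claim. $\square$

The second lemma turns an admissible function into a member of $\mathcal G$.

**Lemma A.3.** *For every $A\ge0$ and $x_0\in\mathbb R^k$, there is $J\in\mathcal G$ with $|J|\le e^{-A}$ on $\mathcal X$ and $J(x_0)\ge H^{-C}e^{V_{\mathcal X,A}(x_0)}$.*

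*Proof.* Translate so that $x_0=0$, and write $V=V_{\mathcal X,A}(0)\le0$ and $y=\mathrm{Im}\,z$. Constants $C$ depend only on $k$ and may change from line to line.

*Step 1: a smooth weight.* Choose an admissible $v$ with $v(0)\ge V-1$, and replace it by $\max\{v,-A\}$. Let $w$ be its convolution with a standard radial mollifier of radius $\rho=1/(8H^3)$. Then $w$ is smooth and plurisubharmonic, and $v\le w\le(|y|^2+1)/2$. By Lemma A.2, $w\le1-A$ within distance $\rho$ of $\mathcal X$.

Since $|v|\le H$ for $|z|\le2$, we have $|\nabla w|\le CH/\rho$ for $|z|\le1$. Hence $w\ge V-C$ for $|z|\le r_0:=\rho/H$.

With $\alpha=1/(4H)$, define

$$\psi=2(1-2\alpha)w+\alpha|y|^2,\qquad\psi_\theta=\psi+k\log\frac{|z|^2+\theta}{|z|^2+4k/\alpha}\quad(0\le\theta\le1).$$

Then $\psi_\theta\le\psi$. The Levi form of $\alpha|y|^2$ is $\frac\alpha2I$, and that of $k\log(|z|^2+4k/\alpha)$ is at most $\frac\alpha4I$. So for $\theta>0$ the Levi form of $\psi_\theta$ is at least $\frac\alpha4I$.

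*Step 2: an entire function.* We use Lemma 4.4.1 of Hörmander (1990). It states that if $\phi\in C^2(\mathbb C^k)$ has Levi form at least $cI$ with $c>0$, then every $\bar\partial$-closed $(0,1)$-form $g\in L^2(e^{-\phi})$ equals $\bar\partial u$ for some $u$ with

$$\int|u|^2e^{-\phi}\le\frac2c\int|g|^2e^{-\phi}.$$

Let $\chi$ be a smooth cutoff that equals $1$ for $|z|\le r_0/2$, vanishes for $|z|\ge r_0$, and has $|\bar\partial\chi|\le C/r_0$. Apply the estimate to $g=\bar\partial\chi$ and $\phi=\psi_\theta$. It gives entire functions $F_\theta=\chi-u$ with

$$\int|F_\theta-\chi|^2e^{-\psi_\theta}\le H^Ce^{-2V},$$

uniformly in $\theta>0$. These functions are locally bounded. By Montel's theorem and Fatou's lemma, an entire limit $F$ satisfies the same bound with $\theta=0$. Since $e^{-\psi_0}$ is not integrable at the origin, $F(0)=1$. Also $\int|F|^2e^{-\psi}\le H^Ce^{-2V}$.

Apply the sub-mean inequality to $|F|^2$. On a ball of radius $\rho$ centered in $\mathcal X$ we have $\psi\le4-2A$. On a ball of radius $1/(1+|y|)$ centered at any $z$ we have $\psi\le(1-\alpha)|y|^2+4$. Therefore

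$$|F|\le H^Ce^{-V-A}\ \text{ on }\mathcal X,\qquad|F(z)|\le H^Ce^{-V}(1+|y|)^ke^{(1-\alpha)|y|^2/2}.$$

*Step 3: a bounded $h$.* Let $Z,Z'$ be independent standard normal vectors, and set $h_*(x)=\mathrm{Re}\,\mathbb E F(x+iZ')$ for real $x$. The last bound gives $|h_*|\le H^Ce^{-V}$.

The law of $Z+iZ'$ is invariant under multiplication by unit complex numbers. The mean value property therefore gives $\mathbb Eh_*(x+Z)=\mathrm{Re}\,F(x)$. Taking $h=H^{-C}e^Vh_*$ with $C$ large enough proves the lemma. $\square$

**Theorem 4.1.** *Under (a), $\mathrm{Err}\ge H^{-C}e^{V_{\mathcal X,A}(x_0)}$. Under (b), $\omega\le2\sqrt m\,e^{V_{\mathcal X,A}(x_0)}$.*

*Proof.* The function in Lemma A.3 has $S(J)\le ne^{-2A}=1$. Part (a) then follows from Theorem 3.1.

For (b), take $J\in\mathcal G$ with $S(J)\le1$, so that $|J(x_j)|\le\sqrt{m/n}$ at each source. We claim that $\mu=\max_{\mathcal X}|J|$ is at most $2\sqrt{m/n}$. We may assume $\mu\ge n^{-1/2}$.

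Apply Lemma A.2 to $\log|J|$, with $\log(1/\mu)\le A$ in place of $A$. It gives $|J|\le e\mu$ within complex distance $\rho=\varrho/(4H^2)$ of $\mathcal X$. By Cauchy's estimate, $|\nabla J|\le e\mu/\rho$ on $\mathcal X$. Some source lies within $\rho/6$ of a maximizer, and there $|J|\ge(1-e/6)\mu\ge\mu/2$. This proves the claim.

Hence $\log(|J|/(2\sqrt m))$ is admissible, and (6) gives (b). $\square$

### A.4. Proof of Theorem 4.2

We first solve (8) for a ball of radius $a$. For $\kappa\in(0,1)$ define

$$b=\frac{\pi a}{2(K-E)},\qquad c=\kappa b,\qquad X=\frac{2cK}\pi,\qquad2A=XcK'-abE'.\tag{11}$$

Let $Q(\zeta)=\sqrt{(c^2-\zeta^2)(b^2-\zeta^2)}$ in the upper half-plane, with $Q>0$ on $(-c,c)$. Then $Q=-i|Q|$ on $(c,b)$, $Q=-|Q|$ on $(b,\infty)$, and $Q>0$ on the imaginary axis. We use the standard integrals

$$\int_0^c\frac{dt}Q=\frac Kb,\qquad\int_0^c\frac{t^2\,dt}Q=b(K-E),\qquad\int_c^b\frac{dt}{|Q|}=\frac{K'}b,\qquad\int_c^b\frac{t^2\,dt}{|Q|}=bE'.\tag{12}$$

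**Lemma A.4.** *With the notation (11), $X>a$. Among subharmonic functions on $\mathbb C$ that are at most $(\mathrm{Im}\,z)^2/2$ everywhere and at most $-A$ on $[-a,a]$, there is a largest one, $u$. It equals $-A$ on $[-a,a]$ and $0$ on $[X,\infty)$. For $s\in(a,X)$, the derivative $\eta=u'(s)$ is positive and satisfies*

$$s=\frac2\pi\int_0^c\frac{Q(i\eta)}{t^2+\eta^2}\,\frac{t^2\,dt}{Q(t)}.\tag{13}$$

*For the centered ball $\mathcal X$ of radius $a$ in $\mathbb R^k$, we have $V_{\mathcal X,A}(x)=u(|x|)$.*

*Proof. Step 1: a conformal map.* For $\zeta$ in the upper half-plane let

$$z(\zeta)=\frac{Q(\zeta)}\pi\int_{-c}^c\frac{t\,dt}{Q(t)(t-\zeta)}=\frac{2Q(\zeta)}\pi\int_0^c\frac{t^2\,dt}{Q(t)(t^2-\zeta^2)}.\tag{14}$$

Put $g(t)=t/\sqrt{b^2-t^2}$. The identity $\frac1\pi\int_{-c}^c\frac{dt}{\sqrt{c^2-t^2}\,(t-\zeta)}=\frac i{\sqrt{c^2-\zeta^2}}$ gives

$$z(\zeta)=i\zeta+Q(\zeta)N(\zeta),\qquad N(\zeta)=\frac1\pi\int_{-c}^c\frac{g(t)-g(\zeta)}{t-\zeta}\,\frac{dt}{\sqrt{c^2-t^2}}.\tag{15}$$

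The function $N$ is holomorphic near $(-b,b)$. It is positive on this interval because $g$ is increasing.

These formulas show that $z$ is continuous on the closed first quadrant, including $\infty$. By (12), $z(0)=X$, $z(c)=ic$, $z(b)=0$, and $z=a+O(\zeta^{-2})$ at infinity. The boundary is mapped as follows.

- The segment $[0,c]$ goes to the simple arc $\Gamma=\{Q(t)N(t)+it\}$ from $X$ to $ic$. Its interior lies in the open first quadrant.
- The segment $[c,b]$ goes into the nonnegative imaginary axis.
- The ray $[b,\infty]$ and the positive imaginary axis go into the nonnegative real axis.

Let $\Omega_+$ be the Jordan domain bounded by $\Gamma$, $[0,ic]$ and $[0,X]$. The image of the boundary winds once around each point of $\Omega_+$. It winds zero times around every other point off $\Gamma$ and the axes. By the argument principle and the open mapping theorem, $z$ maps the open quadrant conformally onto $\Omega_+$.

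By Carathéodory's theorem, $z$ is a homeomorphism of the closures. In particular $a<X$, the ray $[b,\infty]$ corresponds to $[0,a]$, and the positive imaginary axis corresponds to $(a,X)$.

*Step 2: the function $u$.* Write $z=x+iy$. On $\overline{\Omega_+}$ define

$$u(z(\zeta))=\mathrm{Im}\,\Psi(\zeta),\qquad\Psi(\zeta)=\zeta\,(z(\zeta)-a)-\int_0^\zeta(z(t)-a)\,dt.$$

This function is continuous, including at $\zeta=\infty$. Since $d\Psi=\zeta\,dz$,

$$u_x=\mathrm{Im}\,\zeta\ge0,\qquad u_y=\mathrm{Re}\,\zeta\ge0.$$

On $\Gamma$ we have $\zeta=y$, so $\nabla u=(0,y)$ and $u=y^2/2$. On $(0,ic]$ we have $u_x=0$, and on $(a,X]$ we have $u_y=0$. On $[0,a]$, $u$ is a constant, which we call $-A_*$.

Extend $u$ by $y^2/2$ to the rest of the quadrant, and then evenly in $x$ and $y$. Let $\Omega$ be the region enclosed by $\Gamma$ and its reflections. The extension is continuous, and it is $C^1$ off $[-a,a]$. Off this segment, its distributional Laplacian is therefore $0$ in $\Omega$ and $1$ outside, with no singular part. On the segment, $u$ attains its global minimum, so the sub-mean inequality holds there too. Thus $u$ is subharmonic.

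Also $u\le y^2/2$, because $u$ is nondecreasing in $|x|$ and equals $y^2/2$ for large $|x|$.

Any subharmonic $v\le y^2/2$ with $v\le-A_*$ on $[-a,a]$ satisfies $v\le u$ on the segment and outside $\Omega$. The maximum principle extends this to all of $\Omega$. Equation (13) is (14) at $\zeta=i\eta$.

*Step 3: $A_*=A$.* By (14) and (15), the function $(\zeta z'-z)Q$ is real on the real axis and bounded near $\pm c$ and $\pm b$. By reflection it is entire. It is even, equals $-Xbc$ at $0$, and is asymptotic to $a\zeta^2$. Hence it equals $a\zeta^2-Xbc$.

The derivative of $2\Psi-\zeta z$ is $\zeta z'-z$. Integrating from $0$ to $b$ and taking imaginary parts gives

$$-2A_*=\int_c^b\frac{at^2-Xbc}{|Q(t)|}\,dt=abE'-XcK'=-2A.$$

*Step 4: balls.* Write $x\in\mathbb R^k$ as $|x|e$ with $e$ a unit vector. The function $z\mapsto u(e^\top z)$ is admissible. Conversely, every admissible $v$ satisfies $v(we)\le u(w)$ for $w\in\mathbb C$. $\square$

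We record two facts about (11) for fixed $a$. First, $a/X=(K-E)/(\kappa K)$ equals $\kappa$ times the mean of $\sin^2\theta$ under the density proportional to $(1-\kappa^2\sin^2\theta)^{-1/2}$ on $[0,\pi/2]$. These densities have a monotone likelihood ratio, so that mean increases with $\kappa$. Hence

$$X(\kappa)\text{ decreases continuously and strictly from }\infty\text{ to }a.\tag{16}$$

Second, as $\kappa\to0$ we have $K\to\pi/2$, $K-E\sim\pi\kappa^2/4$, $K'\sim\log(1/\kappa)$ and $E'\to1$. Therefore

$$c\sim2a/\kappa,\qquad ab\sim c^2/2,\qquad2A\sim c^2\log c\to\infty.\tag{17}$$

**Theorem 4.2.** *For a fixed ball, $\mathrm{Err}^*(n)$ has the rates stated in Section 4.2, and $O(\log^{2k}n)$ sources attain them.*

*Proof.* Here $H=O(\log n)$, so the net in Theorem 4.1(b) needs $m=O(\log^{2k}n)$ points. We apply that part with $n/2$ in place of $n$ to allow for rounding. It remains to compute $V_{\mathcal X,A}(x_0)$ for $2A=\log n+O(1)$. If $|x_0|\le a$, it equals $-A$.

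Otherwise, use (17) and continuity to choose $\kappa\to0$ with $A(\kappa)=A$. Then $ab\sim\log n/\log\log n$. Fix $s>a$ and write $u'(s)=b\theta$. Since $a=\frac2\pi\int_0^ct^2\,dt/Q(t)$, equation (13) gives

$$\sqrt{\frac{1+\theta^2}{\kappa^2+\theta^2}}\ \le\ \frac sa\ \le\ \frac{\sqrt{(\kappa^2+\theta^2)(1+\theta^2)}}{\theta^2}.$$

Thus $\theta\to a/\sqrt{s^2-a^2}$, and $\theta\le(s/a-1)^{-1/2}$. By dominated convergence,

$$V_{\mathcal X,A}(x_0)+A=\int_a^{|x_0|}u'(s)\,ds\sim ab\,\operatorname{arccosh}(|x_0|/a).\qquad\square$$

### A.5. Proof of Theorem 4.3

The map $v\mapsto Tv(\cdot/\sqrt T)$ shows that

$$V_{\mathcal X_T,TA}(x_0)=T\,V_{\mathcal B,A}(\beta_0).\tag{18}$$

Define

$$r^*=\sup\{2A:V_{\mathcal B,A}(\beta_0)=0\},\qquad\gamma=2r^*/D^2.$$

Since $V$ is nonincreasing in $A$, the value $V_{\mathcal B,A}(\beta_0)$ is zero for $2A<r^*$ and negative for $2A>r^*$.

Below the threshold, Lemma A.3 gives an error that is only polynomially small. The next lemma raises it to one.

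**Lemma A.5.** *If $0<r<r^*$, there are $J_T\in\mathcal G$ with $J_T(x_0)\to1$ and $e^{rT}\max_{\mathcal X_T}J_T^2\to0$.*

*Proof.* Translate so that $x_0=0$, and fix $r<r'<r^*$. By (18) and Lemma A.3, there is $J_1=J_{h_1}\in\mathcal G$ with $J_1(0)\ge T^{-O(1)}$ and $|J_1|\le e^{-r'T/2}$ on $\mathcal X_T$. By Lemma A.2,

$$|J_1|\le e^{-r'T/2+O(T^{7/8})}\quad\text{within complex distance }T^{1/4}\text{ of }\mathcal X_T.\tag{19}$$

Let $s=T^{1/4}$, $q=s/(1+s)$ and $h_0(t)=e^{-|t|^2/(2s)}$. Take independent $\Xi\sim\mathcal N(0,(1+s)I)$ and $W\sim\mathcal N(0,I/q)$. Completing the square gives

$$h_0(t)\,\varphi(t-\xi)=(2\pi)^{-k/2}e^{-|\xi|^2/(2(1+s))}\ \mathbb E\cos\langle W,t-q\xi\rangle.$$

Multiplying by $h_1(t-\xi)$ and integrating over $\xi$, we obtain

$$h_0(t)=\mu\,\mathbb E\big[\cos\langle W,t-q\Xi\rangle\,h_1(t-\Xi)\big],\qquad\mu=\frac{(1+s)^{k/2}}{J_1(0)}\le T^{O(1)}.$$

Define $h_2$ by restricting this expectation to the event $|\Xi|^2+|W|^2\le\sqrt T$. The complement has probability $e^{-\Omega(T^{1/4})}$, so $\sup|h_2-h_0|\to0$. Therefore $\sup|h_2|\to1$ and $J_{h_2}(0)=q^{k/2}+o(1)\to1$.

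For real $x,\xi,w$,

$$\int e^{i\langle w,t\rangle}h_1(t-\xi)\,\varphi(t-x)\,dt=e^{i\langle w,x\rangle-|w|^2/2}\,J_1(x-\xi+iw).$$

By (19), $|J_{h_2}|\le\mu\,e^{-r'T/2+O(T^{7/8})}$ on $\mathcal X_T$. Take $J_T=J_{h_2}/\sup|h_2|$. $\square$

**Theorem 4.3.** *The number $\gamma$ is finite and satisfies (i)–(iv) of Section 4.3.*

*Proof.* Write $g\Lambda=rT$, so that $g>\gamma$ exactly when $r>r^*$.

(i) Choose $r^*<r'<r$ and apply Theorem 4.1(b) with $n=e^{r'T}$. Here $H=O(T)$ and $\Delta/\varrho$ is constant, so $m=O(T^{2k})$ sources suffice. For large $T$ we have $\lfloor e^{rT}/m\rfloor\ge e^{r'T}/m$. By (18),

$$\omega\le2\sqrt m\,\exp\big(TV_{\mathcal B,r'/2}(\beta_0)\big)=e^{-\Omega(T)}.$$

(ii) The functions in Lemma A.5 satisfy $S(J_T)\to0$ uniformly over the allowed choices. Apply (7).

(iv) Center the ball at the origin. By (16), a unique $\kappa$ has $X(\kappa)=a+D$, and Lemma A.4 gives $V_{\mathcal B,A(\kappa)}(\beta_0)=0$.

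If $A'>A(\kappa)$, then (17) and continuity give $\kappa_1<\kappa$ with $A(\kappa_1)=A'$. Since $X(\kappa_1)>a+D$, we have $V_{\mathcal B,A'}(\beta_0)<0$. Thus $r^*=2A(\kappa)$. From (11),

$$r^*=\frac{2b^2}\pi\big(\kappa^2KK'-(K-E)E'\big),\qquad D=\frac{2b}\pi\big(E-(1-\kappa)K\big),$$

which gives (10).

As $a/D\to\infty$ we have $\kappa\to1$. Then $E\to1$ and $(1-\kappa)K\to0$, while $K'$ and $E'$ both equal $\pi/2+O(1-\kappa)$. Hence $\gamma\to\pi^2/2$.

(iii) By convexity, some unit vector $e$ satisfies $e^\top(\beta_0-\beta)\ge D$ for all $\beta\in\mathcal B$. For all large $a$, the map $z\mapsto e^\top(z-\beta_0)+a+D$ sends $\mathcal B$ into $[-a,a]$ and $\beta_0$ to $a+D$. Compose it with the function $u$ of Lemma A.4 for which $X=a+D$. The result is admissible for $\mathcal B$ and vanishes at $\beta_0$. So $\gamma$ is at least the value (10) for every large $a$, and hence at least $\pi^2/2$.

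Finally, $\mathcal B$ contains a ball, and shrinking the source region can only increase $V$. Part (iv) therefore shows that $r^*$ is finite. $\square$

### A.6. Proof of Theorem 5.1

**Theorem 5.1.** *Under (i), Algorithm 1 returns an $\varepsilon$-optimal policy with probability at least $1-\delta$. Under (ii), every algorithm has worst-case success probability at most $(n_0+1)/M+o(1)$.*

*Proof.* (i) Let $J_\pi(x)$ be the value of $\pi$ in task $x$, and let $\lambda$ solve (5) for the sources. We use $\lambda$ only in the analysis. By Proposition 3.1, Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$,

$$|J_\pi(x_0)-\langle\lambda,\psi_\pi\rangle|\le\varepsilon_0:=\omega\sqrt{2\log(4M/\delta)}\quad\text{for all }\pi\in\Pi.$$

Conditionally on the source data, with probability at least $1-\delta/2$, we have $|\widehat y_i-J_{\pi_i}(x_0)|\le\varepsilon/(4m)$ for all $i$.

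Cramer's rule and the maximality of the volume give $|c_{\pi,i}|\le1$. On both events, for every $\pi$,

$$\Big|J_\pi(x_0)-\sum_ic_{\pi,i}\widehat y_i\Big|\le(m+1)\varepsilon_0+\varepsilon/4.$$

Since $\omega=e^{-\Omega(T)}$ and $\log M=e^{o(T)}$, the right side is at most $\varepsilon/2$ for large $T$. The returned policy is then $\varepsilon$-optimal.

(ii) Let $J_T=J_h$ be given by Lemma A.5, and let $\mu=\max_{\mathcal X_T}|J_T|$, so that $n\mu^2\to0$. In instance $i$, take $h_i=h$ and $h_l=0$ for $l\ne i$. For large $T$ we have $J_T(x_0)>\varepsilon$, so only $\pi_i$ is $\varepsilon$-optimal. By Lemma A.1, with $\eta$ arbitrarily small, it suffices to bound the average success probability in the sign experiment.

Let $P_i$ be the law of the interaction in instance $i$, and let $P_0$ be its law when all signs have mean zero. Let $P_i'$ be as $P_i$, except that the target signs of $\pi_i$ have mean zero. Let $\mathcal E_i$ be the event that $\pi_i$ is run in the target or returned. Success in instance $i$ implies $\mathcal E_i$. Also $P_i(\mathcal E_i)=P_i'(\mathcal E_i)$, because the two laws agree until $\pi_i$ is first run in the target.

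Let $N_i$ count the source trajectories of $\pi_i$. For $\mu^2\le1/2$, the chain rule gives

$$\mathrm{KL}(P_0\|P_i')\le-\tfrac12\log(1-\mu^2)\,\mathbb E_0N_i\le\mu^2\,\mathbb E_0N_i.$$

At most $n_0+1$ of the events $\mathcal E_i$ occur in any run, and $\sum_iN_i\le Mn$. By Pinsker's and Jensen's inequalities,

$$\frac1M\sum_{i=1}^MP_i(\mathcal E_i)\le\frac{n_0+1}M+\sqrt{\frac{n\mu^2}2}=\frac{n_0+1}M+o(1).\qquad\square$$
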